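# Strictly Decreasing Absolute Risk Aversion Rules Out Monotone Equilibrium in Discriminatory and Lowest-Winning-Bid Auctions for All Independent Full-Support Type Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which risk preferences allow a multiunit auction to have a monotone equilibrium for even one type distribution. Take at least two bidders, at least two units, concave utilities, and any independent densities with full support on the ordered marginal values in $[0,1]$. Suppose one bidder has strictly decreasing absolute risk aversion. Then every equilibrium, pure or mixed, of the discriminatory auction and of the lowest-winning-bid uniform-price auction is nonmonotone: some types who value every unit more bid strictly less for every unit after the first. For the discriminatory auction with a common smooth, strictly risk-averse utility, we find the exact condition. Some full-support densities admit a monotone equilibrium if and only if absolute risk aversion is nondecreasing on an interval starting at zero surplus.

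## 1 Introduction

Governments sell debt and import quotas through auctions in which each participant submits a schedule of bids. Winners pay either their own bids or a common price. Much of the theory of these markets concerns monotone equilibria, in which higher marginal values never lead to lower bids.

Such equilibria exist when bidders are risk neutral and have independent private values (Reny 1999; McAdams 2003, 2006). Risk aversion can destroy them. He, Sun, and Xu (2026) show that, for any profile of concave utilities with one strictly concave, there are full-support type distributions with no monotone equilibrium. Their uniform-price theorem concerns admissible equilibria with at least three units. Their discriminatory theorem chooses the supply to suit the utilities.

These distributions are tailored to the preferences, and almost all of their mass lies on a few small regions. An applied researcher could therefore hope that monotone equilibrium survives for ordinary distributions, such as the uniform one. This leads to our question. Given the bidders' risk preferences, is there *any* full-support distribution for which a monotone equilibrium exists?

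For the most commonly assumed preferences, and for two standard formats, there is none. Let one bidder have strictly decreasing absolute risk aversion (DARA), as she does with constant relative risk aversion and positive initial wealth. Fix any $n\ge2$ bidders, any $m\ge2$ units, and any independent full-support densities. Theorems 1 and 2 show that every equilibrium is nonmonotone under lowest-winning-bid uniform pricing and under discriminatory pricing. Equilibria may be mixed or inadmissible, and the other bidders may be risk neutral. In each equilibrium, a positive measure of types value every unit more than certain other types, yet bid strictly less on all of units $2,\dots,m$. They are also strictly less likely to win each of those units.

Theorem 3 is a converse for the discriminatory auction. Suppose the bidders share a three times continuously differentiable utility that is strictly risk averse at zero. If absolute risk aversion is nondecreasing near zero surplus, we construct, for every $n$ and $m$, a full-support density with a symmetric monotone equilibrium. For such utilities, the behavior of absolute risk aversion just above zero thus decides whether a monotone equilibrium is ever possible.

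The force behind nonexistence is a wealth effect identified by McAdams (2006) in the two-unit discriminatory auction. A bidder's second bid matters only when her first bid wins. A larger surplus on the first unit makes a DARA bidder less risk averse in the contest for the second, so she shades that bid more. This observation does not determine what happens in equilibrium. The bidder might spend the increase in her first value on a higher first bid. The ordering constraint might tie her bids together. Kinks in her rivals' bid distribution might hold the second bid in place. We show that no equilibrium can neutralize the effect in these ways throughout the type space.

Our results are closest to He, Sun, and Xu (2026), who construct unfavorable distributions for every strictly risk-averse utility. We treat a smaller class of utilities, but every full-support density and every supply. We also separate the two uniform-price rules, which their theorem treats alike: under highest-losing-bid pricing, our conclusion is false. Earlier, McAdams (2007) gave a uniform-price example in which risk aversion makes the undominated equilibria nonmonotone. Reny (2011) restored existence by changing the order on types, for uniform pricing and for discriminatory pricing with constant absolute risk aversion (CARA). We keep the coordinatewise order. Jackson and Swinkels (2005) prove existence of mixed equilibria in private-value auctions, and our theorems describe all such equilibria in the present model.

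The paper also relates to work on how risk aversion moves bids. Pease and Whitmeyer (2026) give general conditions under which it raises first-price bids and lowers second-price bids. Burkett and Woodward (2020) show that lowest-winning-bid pricing generates first-price incentives, which helps explain why it behaves like discriminatory pricing here.

Section 2 sets out the model. Sections 3 and 4 state the results for the two formats, and Section 5 concludes. Appendix A proves Theorems 1 and 2, and Appendix B proves Theorem 3.

## 2 The model

We use the model of He, Sun, and Xu (2026). There are $m\ge2$ identical units and $n\ge2$ bidders. Types and bids lie in
$$T_m=\{t\in[0,1]^m:t_1\ge\dots\ge t_m\},\qquad B_m=\{b\in\mathbb R_+^m:b_1\ge\dots\ge b_m\}.$$
A bidder of type $t$ values $q$ units at $t_1+\dots+t_q$. Types are independent and have Lebesgue densities. We assume *full support*: each bidder's type falls in every nonempty open subset of $T_m$ with positive probability.

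The $m$ highest bids win. Ties are broken by a uniformly random ordering of the bidders, and a bidder's earlier bids precede her later ones. Let $b_{(m)}$ be the lowest winning bid. Under *lowest-winning-bid pricing*, every unit costs $b_{(m)}$. Under *discriminatory pricing*, each unit costs the bid that won it.

Bidder $i$ maximizes the expectation of $u_i$ applied to her surplus, which is value minus payment. Each $u_i:\mathbb R\to\mathbb R$ is strictly increasing and concave, with $u_i(0)=0$. Bidder 1's utility $u=u_1$ is twice continuously differentiable, and her absolute risk aversion is
$$r(s)=-u''(s)/u'(s).$$

Strategies may be mixed. A bid is *optimal* at a type if it maximizes interim expected utility over $B_m$. In an *equilibrium*, every bidder almost surely submits an optimal bid. An equilibrium is *monotone* if each strategy is pure and coordinatewise nondecreasing on a set of probability one.

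We establish a strong failure of this property. An equilibrium **reverses bidder 1's demand beyond unit $j$** if there are nonempty open boxes $L,H\subset T_m$ with the following properties.

- Every type in $H$ strictly exceeds every type in $L$ in each coordinate.
- Let $b$ be optimal for bidder 1 at a type in $L$, and let $b'$ be optimal at a type in $H$. For each $k=j+1,\dots,m$, we have $b'_k<b_k$, and $b'$ is strictly less likely than $b$ to win at least $k$ units.

Both boxes have positive probability, so such an equilibrium is not monotone when $j<m$.

## 3 Uniform-price auctions

**Theorem 1 (Nonexistence under lowest-winning-bid pricing).** *Let $1\le j\le m-1$, and suppose that $r(w)>r(w')$ for some $0<w<w'<j$. For all independent full-support type densities, every equilibrium of the lowest-winning-bid auction reverses bidder 1's demand beyond unit $j$.*

A monotone equilibrium can therefore exist only if $r$ is nondecreasing on all of $[0,m-1]$. Under strict DARA, the theorem applies with $j=1$.

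To see the mechanism, take two units and a type $(x,y)$. Let $G$ be the distribution function of the highest rival bid. If $G$ is smooth and the second bid $b$ is below the first, its first-order condition is
$$\frac{u(x+y-2b)-u(x-b)}{u'(x+y-2b)}=\frac{2G(b)}{G'(b)}.$$
Under strict DARA, the left side falls as $x$ rises. The proof cannot use this equation, since $G$ is an equilibrium object that may have atoms, gaps, and kinks. It shows instead that two types with different $x$ can share an optimal second bid only at one of countably many kinks. If they shared a bid for all small $y$, that bid would be continuous in $y$, hence constant. But equilibrium forces it to lie strictly between $0$ and $y$.

The choice of uniform price matters. The next example is the demand-reduction equilibrium of Engelbrecht-Wiggans and Kahn (1998), with risk aversion added.

**Example 1.** Take two bidders, two units, types uniform on $T_2$, and any concave utilities. Let the price be the highest *losing* bid. Then bidding $(x,0)$ at type $(x,y)$ is a monotone equilibrium. Indeed, this bid yields surplus $x$ for sure. The rival's first bid has density $2v$, so a vector with second bid $b\le1$ yields expected surplus at most
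$$x+\int_0^b(y-2v)\,2v\,dv-b(1-b^2)=x-b\,(1-yb+b^2/3)\le x.$$
A second bid above one has the same effect as a bid of one. By Jensen's inequality, no deviation is profitable.

## 4 Discriminatory auctions

Under discriminatory pricing, the surplus on the first unit is determined by the equilibrium. Full support guarantees only that it passes through all sufficiently small positive levels. The relevant condition on $r$ is therefore local.

**Theorem 2 (Nonexistence under discriminatory pricing).** *Suppose there is no $a>0$ such that $r$ is nondecreasing on $[0,a]$. For all independent full-support type densities, every equilibrium of the discriminatory auction reverses bidder 1's demand beyond the first unit.*

**Example 2.** Let bidder 1 have constant relative risk aversion $\rho>0$ and initial wealth $w_0>0$, with utility extended smoothly and concavely to negative surplus. Then $r(s)=\rho/(w_0+s)$ for $s\ge0$. However small $\rho$ is, neither format has a monotone equilibrium, for any $n,m\ge2$. This holds, in particular, when all types are uniform on $T_m$.

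The condition in Theorem 2 is exact.

**Theorem 3 (Characterization under discriminatory pricing).** *Fix $n,m\ge2$. Suppose all bidders have the same utility $u$, which is three times continuously differentiable with $u''(0)<0$. The following are equivalent.*

1. *For some independent full-support type densities, the discriminatory auction has a monotone equilibrium.*
2. *There is $a>0$ such that $r$ is nondecreasing on $[0,a]$.*

*Under (2), the bidders can be given a common density that is positive on the interior of $T_m$, and the equilibrium can be taken symmetric, with no bid above its marginal value.*

The construction starts from bid distributions under which competition keeps all surpluses small. Only the shape of $u$ near zero then matters. We prove that best replies are monotone, and then find a type density that generates the assumed bid distributions. We do not claim that this density is bounded above or away from zero.

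**Remark 1.** He, Sun, and Xu (2026, Proposition 3) prove that, with two units and CARA or risk-neutral bidders, both formats have a monotone equilibrium for all independent densities. Consider two units and bidders whose absolute risk aversion is either constant or strictly decreasing. Their result and Theorems 1 and 2 give a dichotomy in both formats. If it is constant for everyone, a monotone equilibrium exists for every profile of full-support densities. Otherwise, it exists for none.

## 5 Conclusion

With independent full-support types, one strictly DARA bidder makes every equilibrium nonmonotone under discriminatory and lowest-winning-bid pricing. No further regularity condition on the densities can repair this. Monotonicity in the usual order is thus a restriction on preferences, whatever the distribution.

Our proofs use types whose later marginal values are small. They rely on supports that reach zero and on the absence of a reserve price, and they do not bound the size of the reversal. We have not proved a converse to Theorem 1.

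## Appendix A: Proofs of Theorems 1 and 2

### A.1 Equilibrium bid distributions

The lemmas in this subsection hold for both formats. Fix a bidder and her rivals' strategies. Let $c_1\le\dots\le c_m$ be the $m$ highest rival bids, put $c_{m+1}=\infty$, and let $G_k$ be the distribution function of $c_k$. Her $k$th bid wins if $b_k>c_k$ and loses if $b_k<c_k$. Whether it wins does not depend on her other bids. If she wins $q\ge1$ units, then $b_{(m)}=\min\{b_q,c_{q+1}\}$.

Write $b\wedge t$ for the coordinatewise minimum, and call $b$ *capped* if $b\le t$. The first lemma adapts Lemmas 1 and 2 of He, Sun, and Xu (2026).

**Lemma 1.** *Replacing $b$ by $b\wedge t$ never lowers surplus. It strictly raises surplus whenever $b$ wins a unit whose value is below $b_{(m)}$. Hence, in equilibrium, almost surely no bidder wins such a unit.*

*Proof.* Each unit won by $b$ costs at least $b_{(m)}$. If unit $k$ is lost after capping, then $t_k\le c_k$. The rival bid $c_k$ was originally rejected, so $t_k\le b_{(m)}$. A unit retained after capping costs no more than before and no more than its value. Both claims follow unit by unit. ∎

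**Lemma 2.** *Suppose $G_k(v)>0$ for all $v>0$. If $b$ is optimal at $t$ and $t_k>0$, then $b_k>0$.*

*Proof.* By Lemma 1, we may take $b$ capped. Suppose $b_k=0$, and let $l\le k$ be the first zero coordinate. Raise $b_l$ to a small $e>0$. Surplus is unchanged if unit $l$ still loses. It rises by at least $t_l-me>0$ if unit $l$ newly wins. It falls by at most $me$ if unit $l$ already won, which requires $c_l=0$.

If $G_l(0)=0$, the deviation is profitable because $G_l(e/2)\ge G_k(e/2)>0$. Suppose $G_l(0)>0$. A zero bid loses unless the bidder is first in the tie ordering, since each rival submits $m$ bids. Thus unit $l$ newly wins with probability at least $(1-1/n)G_l(0)$, whatever $e$ is. The deviation is again profitable for small $e$. ∎

**Lemma 3.** *In equilibrium, for every bidder, every $k$, and every $v>0$, we have $G_k(0)=0<G_k(v)$.*

*Proof.* Let $m_i$ be the number of coordinates of bidder $i$'s bid that have positive essential infimum. Choose $a>0$ below all these infima. With positive probability, all values are below $a$. Lemma 1 then gives $b_{(m)}<a$, so $\sum_i m_i\le m-1$. By independence, for each $v>0$ there is positive probability that every bidder $i$ submits at most $m_i$ bids of $v$ or more.

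Suppose $m_i\ge1$ for some $i$. Take another bidder $i'$, and put $k=m-\sum_{l\ne i'}m_l$. Her function $G_k$ is positive on $(0,\infty)$, so her first $k$ bids are almost surely positive by Lemma 2. The rivals of $i$ therefore submit at least $m-m_i$ positive bids almost surely.

It follows that, for some $a'\in(0,a)$, the following event has positive probability: the rivals of $i$ submit at least $m-m_i$ bids above $a'$ and at most $m-1$ bids of $a$ or more. On this event, bidder $i$ wins a unit and $b_{(m)}\ge a'$. Independently, her first value is below $a'$ with positive probability. This contradicts Lemma 1.

Hence every $m_i$ is zero, and $G_k(v)>0$ for all $v>0$. By Lemma 2, all bids are almost surely positive, so $G_k(0)=0$. ∎

For the rest of this appendix, fix an equilibrium. For capped $b$, let $\Pi(t,b)$ be the bidder's expected utility if she wins unit $k$ whenever $b_k\ge c_k$. Let $\mathcal R(t)$ be the set of capped bids that maximize $\Pi(t,\cdot)$. This set is defined at every type, including boundary types.

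**Lemma 4.** *The correspondence $\mathcal R$ has nonempty values and a compact graph. If $b$ is optimal at $t$, then $b\wedge t\in\mathcal R(t)$. If $b\in\mathcal R(t)$ and $t_k>0$, then $b_k>0$.*

*Proof.* Let $W(t)$ be the supremum of actual interim utility. By Lemma 1, we may take it over bids in $[0,1]^m$, so $W$ is continuous.

Under a capped bid, each unit won contributes nonnegative surplus, and its price does not depend on how ties are broken. Thus actual utility is at most $\Pi(t,b)$. Adding $e\downarrow0$ to every bid shows that $\Pi(t,b)\le W(t)$. Hence $W(t)=\sup_b\Pi(t,b)$.

Along a convergent sequence of pairs $(t,b)$ with $b\le t$, prices converge in each state, and the quantity won is eventually at most the quantity at the limit. By Fatou's lemma, $\Pi$ is upper semicontinuous. The first two claims follow, since the graph of $\mathcal R$ is $\{\Pi\ge W\}$. For the last claim, use the deviation in Lemma 2 together with Lemma 3. ∎

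**Lemma 5.** *There is $\delta>0$ such that bidder 1 faces $\mathbb P(c_k<a,\ c_{k+1}>\delta)>0$ for every $k$ and every $a>0$.*

*Proof.* For $k=m$, this is Lemma 3. For $k<m$, put $l=m-k$, and let $t^0$ consist of $l$ ones followed by $k$ zeros. By Lemma 4, there is $\delta>0$ such that bidder 2's first $l$ optimal bids exceed $\delta$ at all types near $t^0$.

Fix $a\in(0,\delta)$. By Lemma 3, there is $a'>0$ such that bidder 2's own threshold $c_{l+1}$ lies in $(a',a)$ with positive probability. On that event, a bid $b_{l+1}\ge a$ wins unit $l+1$, and $b_{(m)}>a'$. By Lemma 1, her types with $t_{l+1}<a'$ almost surely bid below $a$ on that unit.

With positive probability, her type is near $t^0$ and has $t_{l+1}<a'$, while all bids of bidders $3,\dots,n$ are below $a$. Bidder 1 then faces $m-k$ bids above $\delta$, and all other rival bids are below $a$. Finally, take the smallest $\delta$ over $k$. ∎

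### A.2 The bid for one additional unit

From now on, we consider bidder 1. Fix $k\ge2$, and define $\kappa$, $p$, and the accumulated wealth $w_l(t,b)$ as follows.

| Format | $\kappa$ | $p(v)$ | $w_l(t,b)$ |
|---|---|---|---|
| Discriminatory | $1$ | $G_k(v)$ | $\sum_{i\le l}(t_i-b_i)$ |
| Lowest-winning-bid | $k$ | $\mathbb P(c_k\le v<c_{k+1})$ | $\sum_{i\le l}t_i$ |

By Lemma 5, $p$ is bounded away from zero on $[a,\delta]$ for every $a\in(0,\delta)$.

Let $t$ have $t_k=y$ and all later values zero. Let $b$ be capped, and put $w=w_{k-1}(t,b)$. Zero bids almost surely lose, by Lemma 3. We claim that
$$\Pi(t,b)=\Pi\big(t,(b_1,\dots,b_{k-1},0,\dots,0)\big)+J_{w,y}(b_k),\tag{A.1}$$
where
$$J_{w,y}(\beta)=\int_{(0,\beta]}\big[u(w+y-\kappa v)-u(w-(\kappa-1)v)\big]\,dG_k(v)-\kappa\int_0^\beta p(v)\,u'(w+y-\kappa v)\,dv.$$

The $k$th bid affects the outcome only when $c_k\le b_k$. Under uniform pricing, it then changes surplus from $w-(k-1)c_k$ to $w+y-k\min\{b_k,c_{k+1}\}$, and
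$$u\big(w+y-k\min\{b_k,c_{k+1}\}\big)=u(w+y-kc_k)-k\int_{c_k}^{\min\{b_k,c_{k+1}\}}u'(w+y-kv)\,dv.$$
Fubini's theorem gives (A.1). Under discriminatory pricing, surplus changes from $w$ to $w+y-b_k$. The same calculation applies with coefficient $1$ and upper limit $b_k$.

Fix open intervals $I,I'$ such that $r(s)>r(s')$ for all $s\in I$ and $s'\in I'$.

**Lemma 6.** *There is a countable set $Z$ with the following property. Let $0<y<\delta$, $[w-my,w+y]\subset I$, and $[w'-my,w'+y]\subset I'$. Let $\beta$ maximize $J_{w,y}$ on $[0,y]$, and let $\beta'$ maximize $J_{w',y}$ on $[0,y]$. Then $\beta'\le\beta<y$. If $\beta=\beta'>0$, then $\beta\in Z$.*

*Proof.* Write $J=J_{w,y}$, $\tilde J=J_{w',y}$, and $G=G_k$.

*Step 1.* The first integrand in $J$ is at most a constant times $y-v$. Hence there are $C,c>0$ such that
$$J(y)-J(y-e)\le Ce\,\mathbb P(y-e<c_k<y)-ce.$$
This is negative for small $e$, so $\beta<y$. Likewise, $\beta'<y$.

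*Step 2.* Put $P(v)=\kappa\int_0^vp$ and
$$\psi_w(v)=\frac{u(w+y-\kappa v)-u(w-(\kappa-1)v)}{u'(w+y-\kappa v)}=\int_0^{y-v}\exp\Big(\int_0^s r(w+y-\kappa v-z)\,dz\Big)ds.$$
Then $\psi_w(v)>\psi_{w'}(v)>0$ for $v<y$, and
$$dJ=u'(w+y-\kappa v)\,(\psi_w\,dG-dP).\tag{A.2}$$
The ratio $\omega(v)=u'(w+y-\kappa v)/u'(w'+y-\kappa v)$ is increasing, since its logarithmic derivative is $\kappa[r(w+y-\kappa v)-r(w'+y-\kappa v)]$. Moreover,
$$dJ=\omega\,d\tilde J+u'(w+y-\kappa v)(\psi_w-\psi_{w'})\,dG.$$

Suppose $\beta<\beta'$. We integrate by parts, as in Quah and Strulovici (2009):
$$\int_{(\beta,\beta']}\omega\,d\tilde J=\omega(\beta)\big[\tilde J(\beta')-\tilde J(\beta)\big]+\int_\beta^{\beta'}\omega'(v)\big[\tilde J(\beta')-\tilde J(v)\big]dv\ge0.$$
Also $G(\beta')>G(\beta)$, since otherwise $\tilde J(\beta')<\tilde J(\beta)$. Thus $J(\beta')>J(\beta)$, a contradiction.

*Step 3.* Suppose $\beta=\beta'>0$. Choose a rational $q$ with $1/\psi_w(\beta)<q<1/\psi_{w'}(\beta)$. The function $P$ is strictly increasing near $\beta$. For $v$ slightly above $\beta$, the inequality $J(v)\le J(\beta)$ and (A.2) give
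$$G(v)-G(\beta)\le\frac{1+o(1)}{\psi_w(\beta)}\,[P(v)-P(\beta)]<q\,[P(v)-P(\beta)].$$
For $v$ slightly below $\beta$, the inequality $\tilde J(v)\le\tilde J(\beta)$ gives
$$G(\beta)-G(v)\ge\frac{1-o(1)}{\psi_{w'}(\beta)}\,[P(\beta)-P(v)]>q\,[P(\beta)-P(v)].$$
Thus $\beta$ is a strict local maximizer of $G-qP$. Any function on the line has at most countably many strict local maximizers. Let $Z$ collect them over all rational $q$. ∎

### A.3 Reversing all later bids

**Proposition 1.** *Let $1\le j<m$. Let $t\le t'$ be types with $t_1'<1$, each having exactly $j$ positive coordinates. Suppose $w_j(t,b)\in I$ for all $b\in\mathcal R(t)$, and $w_j(t',b')\in I'$ for all $b'\in\mathcal R(t')$. Then the equilibrium reverses bidder 1's demand beyond unit $j$.*

*Proof.* *Step 1.* We fill in the zero coordinates one at a time, using the same value for both types. After filling coordinate $k$, we will have thresholds $\theta_{j+1},\dots,\theta_k$ such that, for all $b\in\mathcal R(t)$ and $b'\in\mathcal R(t')$,
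$$\begin{gathered}w_k(t,b)\in I,\qquad w_k(t',b')\in I',\\ \max\{b'_l,\,t_{l+1}\}<\theta_l<b_l<t_l=t'_l<\delta\qquad(j<l\le k).\end{gathered}\tag{A.3}$$
Here $t_{m+1}=0$. For $k=j$, this is the hypothesis.

Suppose (A.3) holds for $k-1$. Let $t(y)$ and $t'(y)$ be the types with $k$th coordinate $y$. By Lemma 4, there is $y_0\in(0,\delta)$ such that the following hold for all $y\in(0,y_0]$, $b\in\mathcal R(t(y))$, and $b'\in\mathcal R(t'(y))$:

- The conditions (A.3) for $k-1$ remain true.
- Both $b_{k-1}$ and $b'_{k-1}$ exceed $y$.
- The wealth levels $w=w_{k-1}(t(y),b)$ and $w'=w_{k-1}(t'(y),b')$ satisfy the hypotheses of Lemma 6.

The ordering constraint on the $k$th bid is then slack. By (A.1), $b_k$ maximizes $J_{w,y}$ and $b'_k$ maximizes $J_{w',y}$ on $[0,y]$. Lemmas 4 and 6 give $0<b'_k\le b_k<y$ for every such pair.

*Step 2.* Suppose that, for every $y\in(0,y_0]$, some pair has $b_k=b'_k$. The common value $\beta(y)$ is unique, because it is the smallest $k$th bid in $\mathcal R(t(y))$. By Lemma 4, the bounded function $\beta$ has a closed graph, so it is continuous. By Lemma 6, it takes values in the countable set $Z$, so it is constant. This contradicts $0<\beta(y)<y$ as $y\downarrow0$.

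Hence, for some $y$, every pair has $b'_k<b_k$. Compactness gives a threshold $\theta_k$ strictly between the two sets of bids. Finally, $w_k-w_{k-1}\in[0,y]$ for both types, so the wealth conditions persist. This proves (A.3) for $k$, and the induction reaches $k=m$.

*Step 3.* Put $d=(m,m-1,\dots,1)$. For small $e>0$, the types $t+ed$ and $t'+2ed$ are interior, and the second is strictly larger in each coordinate. Take small open boxes $L$ and $H$ around them. By Lemma 4, for each $l>j$, the bids in $\mathcal R$ at types $\tau$ in these boxes satisfy
$$\tau_{l+1}<\theta_l<b_l<\tau_l<\delta\quad\text{on }L,\qquad\qquad b'_l<\theta_l<\tau_l\quad\text{on }H.$$
The cap of an optimal bid belongs to $\mathcal R$, and the cap does not bind on these coordinates. Optimal bids therefore satisfy the same inequalities.

Let $\pi_l$ be the probability that a bid of $\theta_l$ wins unit $l$. An optimal bid on $H$ wins that unit with probability at most $\pi_l$. An optimal bid on $L$ wins it with probability at least $\pi_l$. If equality held on $L$, lowering $b_l$ to $\theta_l$ would almost surely preserve the quantity and would never raise the payment. It would strictly lower the payment on $\{c_l<\theta_l,\ c_{l+1}>\delta\}$, which has positive probability by Lemma 5. This contradicts optimality. ∎

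*Proof of Theorem 1.* By continuity of $r$, choose $I$ and $I'$ around $w$ and $w'$. Give $t$ the value $w/j$, and $t'$ the value $w'/j$, on each of the first $j$ units. Set their other values to zero and apply Proposition 1. ∎

*Proof of Theorem 2.* At type $(x,0,\dots,0)$ with $x>0$, the objective is $G_1(b)\,u(x-b)$. Its maximizers lie in $(0,x)$ by Lemma 3. Call $x-b$ an *optimal surplus* when $b$ is a maximizer.

Every selection of maximizers is nondecreasing in $x$. Otherwise, there would be $x<x'$ with maximizers $b>b'$. Multiplying the two optimality inequalities would give
$$\frac{u(x-b)}{u(x-b')}\ge\frac{u(x'-b)}{u(x'-b')},$$
which is impossible because $u'/u$ is strictly decreasing on $(0,\infty)$.

Let $\bar w>0$ be an optimal surplus at $x=1$. For $s\in(0,\bar w)$, let $x_s\in[s,1]$ be the infimum of the values $x$ that have an optimal surplus of at least $s$. For $x<x_s$, every optimal surplus is below $s$. Since maximizers are nondecreasing, it is also at least $s-(x_s-x)$. Thus all optimal surpluses converge to $s$ as $x\uparrow x_s$.

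By hypothesis, there are $0<w<w'<\bar w$ with $r(w)>r(w')$. Choose $I$ around $w$ and $I'\subset(w,\infty)$ around $w'$. Take $x$ slightly below $x_w$ and $x'$ slightly below $x_{w'}$, so that their optimal surpluses lie in $I$ and $I'$, respectively. Then $x<x_w\le x'<1$. Apply Proposition 1 with $j=1$. ∎

## Appendix B: Proof of Theorem 3

Theorem 2 shows that (1) implies (2). For the converse, we begin with bid distributions and recover types from them, in the spirit of Guerre, Perrigne, and Vuong (2000). We need a lemma on densities with given marginals. Its proof uses a checkerboard approximation of the comonotone coupling.

**Lemma 7.** *Let $\Omega\subset(0,1)^m$ be open and contain $q\mathbf 1$ for every $q\in(0,1)$. There is a probability density with uniform marginals that is positive on $\Omega$ and zero elsewhere.*

*Proof.* Let $d(q)\in(0,1/2]$ be the sup-norm distance from $q\mathbf 1$ to the complement of $\Omega$. Let $e(v)$ be half the minimum of $d$ between $v$ and $1/2$. Put $f(z)=\mathbf 1_\Omega(z)\prod_ke(z_k)$. Its marginal densities satisfy $f_k\le e\le1/4$.

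The functions $R_k(q)=\int_0^q(1-f_k)$ have slope at least $1/2$, and they agree at $0$ and at $1$. Integrating from the nearer endpoint gives $|R_k(q)-R_1(q)|\le d(q)/4$. Hence $z_k(q)=R_k^{-1}(R_1(q))$ is within $d(q)/2$ of $q$. The continuous increasing curve $z(q)$ therefore lies in $\Omega$.

Choose points $(q_i)_{i\in\mathbb Z}$ increasing from $0$ to $1$ so finely that each box $\prod_k[z_k(q_i),z_k(q_{i+1})]$ lies in $\Omega$. Put $\mu_i=R_1(q_{i+1})-R_1(q_i)$. On the $i$th box, add the density $\mu_i^{1-m}\prod_k(1-f_k(z_k))$ to $f$. The additions together have $k$th marginal $1-f_k$, as required. ∎

*Proof that (2) implies (1).* Normalize $u'(0)=1$, and put $r_0=r(0)>0$. We use a large integer $K$, a large number $\Lambda$, and a small $\varepsilon>0$. Constants $C$, including those implicit in $O(\cdot)$, depend only on $u$, $n$, and $m$. We fix $K$ in Step 3 and $\Lambda$ in Step 5, in terms of such constants, and choose $\varepsilon$ last. Terms $o(1)$ tend to zero as $\varepsilon\to0$, uniformly in types and bids, with $K$ and $\Lambda$ fixed.

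**Step 1. The bid distributions.** Put $\bar b=1-\varepsilon$ and
$$\ell_k=\frac{u'(m\varepsilon)}{u(k\varepsilon)-u((k-1)\varepsilon)},\qquad\nu_k=\frac{\ell_m-\ell_{m+1-k}}{n-1},\qquad\alpha=\frac1{\ell_m\bar b^K}.$$
As $\varepsilon\to0$, we have $\ell_{k+1}-\ell_k\to r_0$, $\nu_k\to\nu_k^0:=(k-1)r_0/(n-1)$, and $\alpha/\varepsilon\to1$. For $b\in(0,1]$, define
$$h(b)=\alpha b^K,\qquad\zeta(b)=\frac{1-e^{-\Lambda(\bar b-b)}}{\Lambda},\qquad\Gamma(b)=\exp\Big(-\int_b^{\bar b}\frac{dv}{h(v)}\Big),$$
$$F_k(b)=\Gamma(b)^{1/(n-1)}\big(1+\nu_k\zeta(b)\big).$$
For small $\varepsilon$, we have $|\zeta|\le1/\Lambda$ and $F_k'>0$. The $F_k$ are distribution functions on $[0,\bar b]$, and $F_1<\dots<F_m$ on $(0,\bar b)$.

Suppose each rival's $k$th bid has distribution $F_k$. She then has no bid above $b$ with probability $F_1(b)$. For $1\le l<m$, she has exactly $l$ such bids with probability $F_{l+1}(b)-F_l(b)$. By independence,
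$$G_k(b)=\Gamma(b)\,P_k(\zeta(b))\qquad(0<b\le\bar b),$$
where $P_k(\zeta)$ is the sum of the coefficients of $X^0,\dots,X^{m-k}$ in
$$\Big(1+\zeta\sum_{l=1}^{m-1}(\nu_{l+1}-\nu_l)X^l\Big)^{n-1}.$$
Thus $P_k$ is a polynomial with bounded coefficients, and $P_k(\zeta)=1+(\ell_m-\ell_k)\zeta+O(\zeta^2)$. Take $\Lambda$ large enough that $1/2\le P_k\le2$ for $|\zeta|\le1/\Lambda$.

We use the same formula for $G_k$ on $(\bar b,1]$, purely as an auxiliary function. Its logarithmic derivative is
$$\lambda_k=\frac1h-(1-\Lambda\zeta)\frac{P_k'(\zeta)}{P_k(\zeta)}.\tag{B.1}$$
Consequently,
$$\lambda_k(\bar b)=\ell_k,\qquad h\lambda_k=1+o(1),\qquad h^2\lambda_k'=o(1),\qquad-h\lambda_k'\ge K-o(1).\tag{B.2}$$

**Step 2. A candidate strategy.** Fix $t\in T_m$ with $t_m>0$. For a vector $b$, write
$$s_k=t_k-b_k,\quad S_k=s_1+\dots+s_k,\quad\Delta_k=u(S_k)-u(S_{k-1}),\quad\gamma_k=G_k(b_k),\quad g_k=G_k'(b_k),$$
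with $S_0=0$ and $\gamma_{m+1}=0$. For ordered bids at most $\bar b$, expected utility is $\Phi(t,b)=\sum_k\gamma_k\Delta_k$.

Put $h_k=h(t_k)$ and $x_k=s_k/h_k$. We first maximize $\Phi$ on the box
$$\mathcal X(t)=\{b:1/2\le x_k\le3/2\text{ for all }k\},$$
without imposing any order on bids. On this box, $h(b_k)/h_k=1+o(1)$ and $1/C\le\gamma_k/\Gamma(t_k)\le C$. The functions $h$, $\Gamma$, and $\Gamma/h$ are increasing. Hence, for $l\ge k$,
$$h_l\le h_k,\qquad\gamma_l\le C\gamma_k,\qquad\gamma_l/h_l\le C\gamma_k/h_k.\tag{B.3}$$

Define
$$N_k=\sum_{i\ge k}(\gamma_i-\gamma_{i+1})u'(S_i),\qquad E_k=-\sum_{i\ge k}(\gamma_i-\gamma_{i+1})u''(S_i),$$
$$D_k=E_k-g_k[u'(S_{k-1})-u'(S_k)],\qquad Y_k=E_k+g_ku'(S_k),\qquad A_k=Y_k+g_ku'(S_k)-G_k''(b_k)\Delta_k.$$
Then $\xi_k:=\partial\Phi/\partial b_k=g_k\Delta_k-N_k$. Direct differentiation gives
$$\frac{\partial\xi_k}{\partial b_k}=-A_k,\qquad\frac{\partial\xi_k}{\partial b_l}=-D_{\max\{k,l\}}\ \ (l\ne k),\qquad\frac{\partial\xi_k}{\partial t_j}=R_{kj}:=\begin{cases}E_j,&k<j,\\Y_j,&k=j,\\D_k,&k>j.\end{cases}$$

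All $S_k$ are $o(1)$. By (B.2) and (B.3),
$$\begin{aligned}N_k&=\gamma_k(1+o(1)),&E_k&=\gamma_k(r_0+o(1)),\\ \xi_k&=\gamma_k(x_k-1+o(1)),&D_k&=\gamma_k\big(r_0(1-x_k)+o(1)\big),\\ Y_k&=(\gamma_k/h_k)(1+o(1)),&A_k&=(\gamma_k/h_k)(2-x_k+o(1)).\end{aligned}\tag{B.4}$$
The Hessian of $\Phi$ in $b$ is thus strictly diagonally dominant with negative diagonal. So $\Phi(t,\cdot)$ is strictly concave on $\mathcal X(t)$. By the formula for $\xi_k$, its unique maximizer $\sigma(t)$ is interior and has $x_k=1+o(1)$. The implicit function theorem makes $\sigma$ continuously differentiable.

**Step 3. The candidate is monotone.** Evaluate everything at $b=\sigma(t)$, where $g_k\Delta_k=N_k$. For small $\varepsilon$, all $S_k$ lie in $[0,a]$, where $r$ is nondecreasing. Therefore
$$\bar r_k:=\frac{u'(S_{k-1})-u'(S_k)}{\Delta_k}\in[r(S_{k-1}),r(S_k)].$$
We have $D_k=E_k-\bar r_kN_k$ and $E_k-E_{k+1}=(N_k-N_{k+1})r(S_k)$. It follows that
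$$D_k-D_{k+1}=N_k\big(r(S_k)-\bar r_k\big)+N_{k+1}\big(\bar r_{k+1}-r(S_k)\big)\ge0,$$
where terms with index $m+1$ are zero. Together with (B.4), this gives
$$D_1\ge\dots\ge D_m\ge0,\qquad D_k\le E_k/2.\tag{B.5}$$

Next, $G_k''=g_k\lambda_k+\gamma_k\lambda_k'$, and summation by parts gives $\gamma_ku'(S_k)\ge N_k$. By (B.2),
$$A_k-Y_k=\lambda_k\big(\gamma_ku'(S_k)-N_k\big)-\gamma_k\lambda_k'\Delta_k\ge K\gamma_k/2.\tag{B.6}$$

Fix $j$. The vector $\partial\sigma/\partial t_j$ is the unique fixed point of the map
$$z\longmapsto\Big(\frac{R_{kj}-\sum_{l\ne k}D_{\max\{k,l\}}z_l}{A_k}\Big)_{k=1}^m.$$
Consider the box $0\le z_k\le R_{kj}/A_k$. By (B.3), (B.4), and (B.6),
$$R_{kj}/A_k\le Ch_j\quad(k\ne j),\qquad R_{jj}/A_j\le1-Kh_j/4.$$
Fix $K\ge\max\{2,4mC\}$. Then $\sum_kz_k\le1$ throughout this box.

We check that the map sends the box into itself. The upper bounds hold because $D_l\ge0$. For $k\ge j$, (B.5) bounds the subtracted sum by $D_k\le R_{kj}$. For $k<j$, it bounds that sum by
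$$\sum_{l<j}D_l\,\frac{E_j}{A_l}+D_j\le\big(o(1)+\tfrac12\big)E_j\le R_{kj}.$$
By Brouwer's theorem, the fixed point lies in the box.

Thus the Jacobian of $\sigma$ is nonnegative, has column sums at most one, and equals the identity plus $o(1)$. The domain of $\sigma$ is convex. Hence $\sigma$ is monotone, the total surplus $S_m$ is nondecreasing in $t$, and $\sigma$ is a diffeomorphism of $\operatorname{int}T_m$ onto an open set.

At $t=\mathbf 1$, the vector $\bar b\mathbf 1$ lies in $\mathcal X(t)$. It satisfies $\xi=0$ because $G_k(\bar b)=1$ and $\lambda_k(\bar b)=\ell_k$. So $\sigma(\mathbf 1)=\bar b\mathbf 1$. Integrating the Jacobian from $t$ to $\mathbf 1$ gives
$$S_m\le m\varepsilon,\qquad\bar b-\sigma_k(t)\ge(1-t_k)/2.\tag{B.7}$$

**Step 4. Bids of equal quantile are attained.** For $\beta\in(0,\bar b)$, define $b(\beta)$ by $F_k(b_k)=F_1(\beta)$. This vector is strictly ordered. We show that it belongs to $\sigma(\operatorname{int}T_m)$.

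In this step, use the scaled unknowns $b_k=\beta-h(\beta)y_k$ and $s_k=h(\beta)x_k$. Put
$$\varphi(y)=\int_0^y(1-\alpha\beta^{K-1}v)^{-K}dv,$$
so that $\Gamma(b_k)=\Gamma(\beta)e^{-\varphi(y_k)}$. The quantile conditions and the first-order conditions are
$$\varphi(y_k)=(n-1)\log\big(1+\nu_k\zeta(b_k)\big),\qquad\xi_k/\Gamma(\beta)=0.\tag{B.8}$$
The second equation is built from the values $u'(S_i)$ and the quantities
$$\frac{\gamma_k}{\Gamma(\beta)}=e^{-\varphi(y_k)}P_k,\qquad h(\beta)\lambda_k=\varphi'(y_k)-h(\beta)(1-\Lambda\zeta)\frac{P_k'}{P_k},\qquad\frac{\Delta_k}{h(\beta)}=x_k\int_0^1u'(S_{k-1}+vs_k)\,dv.$$
So (B.8) is continuously differentiable in $(x,y,\beta,\alpha,\bar b,\nu)$, including at $\beta=0$ and $\alpha=0$.

At the limiting parameters $(\alpha,\bar b,\nu)=(0,1,\nu^0)$, write $\zeta^0$ for $\zeta$. The system becomes
$$y_k=(n-1)\log\big(1+\nu_k^0\zeta^0(\beta)\big),\qquad e^{-y_k}P_k\cdot(x_k-1)=0.$$
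Its Jacobian in $(y,x)$ is nonsingular at the solution. By the implicit function theorem and compactness of $[0,1]$, (B.8) has a locally unique solution for small $\varepsilon$. As a function of $\beta$, this solution converges in $C^1[0,1]$ to the limiting one. At $\beta=\bar b$, local uniqueness gives $y_k=0$ and $x_k=\varepsilon/h(\bar b)$ for all $k$.

Put $t=b+s$. The function
$$\frac{t_k-t_{k+1}}{h(\beta)}=y_{k+1}-y_k+x_k-x_{k+1}$$
vanishes at $\beta=\bar b$. Its derivative converges uniformly to a strictly negative continuous function, since $\zeta^0$ has negative derivative and $\nu^0_{k+1}>\nu^0_k$. Hence $t_k>t_{k+1}$ for $0<\beta<\bar b$.

Also, $t_m>0$, and $t_1=\beta+h(\beta)x_1$ increases strictly to $1$ at $\bar b$. So $t\in\operatorname{int}T_m$. Since $s_k/h(t_k)=1+o(1)$, the vector $b(\beta)$ is a critical point in $\mathcal X(t)$. It therefore equals $\sigma(t)$.

**Step 5. The candidate bids are ordered.** The set of interior types with $\sigma_1>\dots>\sigma_m$ is open, and it is nonempty by Step 4. By connectedness, it suffices to exclude an interior type at which $b=\sigma(t)$ is weakly ordered and $b_k=b_{k+1}=\beta$.

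At such a type, $\beta\le\bar b$ and $\zeta:=\zeta(\beta)\ge0$. Because $\gamma_1\ge\dots\ge\gamma_m$, the ratio $M_i=N_i/\gamma_i$ is an average of $u'(S_i),\dots,u'(S_m)$. The first-order conditions $\lambda_i\Delta_i=M_i$ give
$$M_k\Big(\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\Big)=\lambda_{k+1}-\lambda_k+\lambda_{k+1}\frac{M_k-M_{k+1}}{M_{k+1}}.\tag{B.9}$$

Put $d=\ell_{k+1}-\ell_k\ge r_0/2$. By (B.1), $\lambda_{k+1}-\lambda_k\le d-d\Lambda\zeta+C\zeta$. Moreover,
$$M_k-M_{k+1}=(1-\gamma_{k+1}/\gamma_k)\big(u'(S_k)-M_{k+1}\big)\le C\zeta h_{k+1},$$
and $\lambda_{k+1}\le2/h_{k+1}$. The right side of (B.9) is therefore at most $d-d\Lambda\zeta+C\zeta$.

For the left side, define
$$\Theta(S,s)=\frac1{u(S+s)-u(S)}-\frac1{u(S)-u(S-s)}=\frac{-\int_{-1}^1(1-|v|)\,u''(S+vs)\,dv}{\int_0^1u'(S+vs)\,dv\int_0^1u'(S-vs)\,dv}.$$
The last expression is positive and continuously differentiable near $(0,0)$. Also, $d=u'(m\varepsilon)\Theta(k\varepsilon,\varepsilon)$.

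We have $s_k>s_{k+1}$, since the type is interior, and $M_k\ge u'(m\varepsilon)$ by (B.7). So the left side of (B.9) strictly exceeds $u'(m\varepsilon)\Theta(S_k,s_k)$.

For $i\le k$, write $s_i-\varepsilon=(\bar b-b_i)-(1-t_i)$. Then (B.7) gives $|s_i-\varepsilon|\le2(\bar b-\beta)$. We also have $|s_i-\varepsilon|\le2\varepsilon\le2/\Lambda$. Since $\zeta\ge\frac12\min\{\bar b-\beta,1/\Lambda\}$, it follows that $|s_i-\varepsilon|\le4\zeta$. The left side of (B.9) therefore strictly exceeds $d-C\zeta$.

Combining the two bounds yields $d\Lambda\zeta<2C\zeta$. This is impossible once $\Lambda\ge4C/r_0$.

**Step 6. The candidate is optimal.** Fix an interior type and let the rivals' bids have marginals $F_k$. Bids above $\bar b$ can be lowered to $\bar b$ without loss. By Lemma 1, an optimal bid is obtained by maximizing the continuous function $\Phi(t,\cdot)$ over
$$\{b\in B_m:b_k\le\min\{t_k,\bar b\}\text{ for all }k\}.$$
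Let $b$ be a maximizer. By Lemma 2, $b_m>0$.

Consider a maximal run $b_k=\dots=b_l=\beta$. Lowering $b_l$ alone is feasible, so $\lambda_l\Delta_l\ge M_l>0$. Hence $s_k\ge\dots\ge s_l>0$. If $\beta<\bar b$, raising $b_k$ alone is feasible, so $\lambda_k\Delta_k\le M_k\le1$. If $\beta=\bar b$, then $s_k\le\varepsilon=h(\beta)(1+o(1))$.

In either case $s_k\le Ch(\beta)$, because $\Delta_k\ge u'(m)s_k$. This holds for every run, so all $S_i$ are $o(1)$. Thus $M_i=1+o(1)$ and $\Delta_i=s_i(1+o(1))$. The same inequalities now give $s_i=h(\beta)(1+o(1))$ throughout each run.

Hence $b\in\mathcal X(t)$. The vector $\sigma(t)$ is feasible by (B.7) and Step 5, and it is the unique maximizer on $\mathcal X(t)$. Therefore $b=\sigma(t)$.

**Step 7. The type density.** The map $t\mapsto\big(F_k(\sigma_k(t))\big)_{k=1}^m$ is a diffeomorphism of $\operatorname{int}T_m$ onto an open set $\Omega\subset(0,1)^m$. By Step 4, $\Omega$ contains $q\mathbf 1$ for every $q\in(0,1)$. Pull back the density given by Lemma 7. This yields a density that is positive on $\operatorname{int}T_m$ and under which $\sigma_k$ has distribution $F_k$.

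Give every bidder this density and the strategy $\sigma$, with zero bids on the null boundary of $T_m$. By Steps 3, 5, and 6, this is a symmetric monotone equilibrium in which no bid exceeds its marginal value. ∎
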